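\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\cp}{\operatorname{cap}}
\newcommand{\load}{\operatorname{load}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{SAT with Random Signs on a Given Structure\\ is NP-Hard under Randomized Reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Models of random industrial SAT generate an instance in two stages. First the variables of each clause are selected, in a way that imitates some feature of real instances, such as community structure. Then every occurrence of a variable is negated with probability $1/2$, independently. One would like to know how the structure selected in the first stage determines the satisfiability threshold, and whether the randomness of the second stage makes the instances tractable.

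We show that, for general structures, there is no efficient way of finding the threshold and no efficient way of solving typical instances, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For every $k\ge3$, deciding the satisfiability of a $k$-CNF formula is NP-hard under randomized reductions, even if all signs are independent fair coins and only the structure is chosen by an adversary. The same holds for finding a satisfying assignment, and for approximating the threshold of a given structure to within a small constant. The hard structures have bounded degree, and are built from many small communities and a single large one.
\end{abstract}

\section{Introduction}

An instance of $k$-SAT is a conjunction of clauses, each of which is a disjunction of $k$ literals on distinct variables. It is SAT if some truth assignment satisfies all clauses, and UNSAT otherwise. An instance carries two kinds of information. Its \emph{structure} tells which variables appear in each clause, and its \emph{signs} tell which occurrences are negated.

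In random $k$-SAT both are uniformly random, and the location of the phase transition is now known. There is a constant $r_k$, such that instances with fewer than $(r_k-\varepsilon)n$ clauses on $n$ variables are SAT with high probability (w.h.p.), and those with more than $(r_k+\varepsilon)n$ clauses are UNSAT w.h.p. For $k=2$ this is classical, and $r_2=1$ \cite{CR,Goerdt}. It was proved for large $k$ by Ding, Sly and Sun \cite{DSS}, and for all $k$ by Carenini \cite{Carenini}; see also \cite{OAI1}. The value of $r_k$ for all $k\ge3$ was found by Achlioptas and Vorobyev \cite{AV}.

The structure of industrial instances is far from uniform. Their variables tend to form communities \cite{AGL}, and this is correlated with the running time of solvers \cite{Newsham}. Gir\'aldez-Cru and Levy \cite{GL} proposed a random model with communities. Barak-Pelleg, Berend and Saunders \cite{BBS} generalized it, and studied the effect of the communities on the threshold. They showed that small communities may lower the threshold, even to $0$, while for $2$-SAT with a fixed number of equal communities it remains $1$. They observed that the first moment upper bound uses only the randomness of the signs, and is valid for every structure. They also asked about the threshold when small and large communities are present together.

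In these models the signs are independent fair coins, and all modelling goes into the structure. Two questions therefore lie behind this line of work.
\begin{enumerate}
\item Is there an efficient rule that gives the threshold in terms of the structure?
\item Can the structure alone make SAT hard, when the signs are random?
\end{enumerate}

Formulas with an arbitrary structure and random signs are known as \emph{semirandom}. Feige \cite{Feige07} showed that semirandom $3$-SAT instances with about $n^{3/2}$ clauses can be refuted in polynomial time, just as random ones can. This was extended to all Boolean constraint satisfaction problems in \cite{AGK,GKM}. In view of such results, Anderson, Manohar and Xu \cite{AMX} attribute worst-case hardness to collusion between the structure and the signs. Refutation, however, concerns dense formulas, which are known in advance to be UNSAT w.h.p. Our questions concern bounded density.

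The closest hardness results for SAT use adversarial signs. Feige and Jozeph \cite{FJ} asked whether the difficulty of SAT lies in the structure or in the signs. They constructed fixed structures on which the problem is NP-hard when the signs are adversarial. Mull, Fremont and Seshia \cite{MFS} proved worst-case NP-hardness for instances with good community structure, as well as resolution lower bounds for the model of \cite{GL} with few communities. For optimization problems, there is a precedent for hardness with random data. The covering radius of a linear code is NP-hard to approximate, and is comparable to the distance of a random word from the code \cite{GMR}. This gives no information on exact satisfiability, which for linear equations is easy.

In this paper we answer both questions for every $k\ge3$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is no efficient rule, and the structure alone does make SAT hard. We transform a formula $\psi$ into a structure of bounded degree, which with random signs is SAT w.h.p.\ if $\psi$ is satisfiable, and is UNSAT w.h.p.\ if $\psi$ is far from satisfiable.

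There are two obstacles to such a reduction. First, with random signs all assignments are equally likely to be solutions, so the structure cannot tie a truth value of $\psi$ to a prescribed value of any variable. We represent truth values instead by the amounts of entropy available to certain communities. Second, a gadget of bounded size receives unsuitable signs with constant probability, and yet not a single clause may be violated. We deal with this by means of one large community, whose entropy suffices to make up for the faulty gadgets, but not for the violated clauses of $\psi$.

The model is defined in Section \ref{sec:model}. Section \ref{sec:results} contains the main results, and Section \ref{sec:proofs} their proofs. Section \ref{sec:conc} lists some open questions.

\section{A Model of SAT with Random Signs}\label{sec:model}

A \emph{$k$-structure} $H$ consists of a finite set of variables and a list of $k$-element subsets of it, which we also call clauses. Its \emph{degree} is the largest number of clauses containing a single variable. Let $F(H)$ be the random instance obtained by negating each occurrence of each variable with probability $1/2$, independently. For an instance $F$, let $\viol(F)$ be the least number of clauses violated by an assignment.

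To speak of the threshold of a given structure, we let its clauses appear gradually. For $0\le p\le1$, let $H_p$ be obtained from $H$ by keeping each clause with probability $p$, independently. The \emph{threshold} of $H$ is
\[
\theta(H)=\sup\bigl\{p\in[0,1]:\ \Pr\bigl(F(H_p)\text{ is SAT}\bigr)\ge 1/2\bigr\}.
\]

\begin{example}
\begin{description}
\item[(a)] If $H$ consists of $\alpha n$ independent uniformly random $k$-subsets of $n$ variables, then $F(H)$ is random $k$-SAT. For $\alpha>r_k$, the threshold $\theta(H)$ tends to $r_k/\alpha$ in probability.
\item[(b)] If the variables are partitioned into communities of equal size, and each clause takes prescribed numbers of variables from randomly chosen communities, we obtain the models of \cite{GL,BBS} with clause length $k$.
\end{description}
\end{example}

The input of our reduction is an ordinary $3$-CNF formula $\psi$, in which a clause is allowed to repeat a literal. We call $\psi$ \emph{$\Delta$-bounded} if every variable has between $1$ and $\Delta$ occurrences, and \emph{$\gamma$-far} if every assignment violates at least a fraction $\gamma$ of its clauses. We use the PCP theorem in the following form \cite{AS,ALMSS,PY}: there exist $\Delta$ and $\gamma>0$, such that it is NP-hard to distinguish satisfiable $\Delta$-bounded formulas from $\gamma$-far ones.

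We write $y_+=\max(y,0)$ and $y_-=\max(-y,0)$, and put $\sgn 0=1$.

\section{The Main Results}\label{sec:results}

\begin{thm}\label{thm:main}
Let $k\ge3$, $\Delta\ge1$ and $\gamma>0$. There exist constants $d_0,C,\varepsilon>0$ and a randomized polynomial-time algorithm which, given a $\Delta$-bounded formula $\psi$ with a sufficiently large number $\nu$ of variables, outputs a $k$-structure $H$ with the following properties. It has degree at most $d_0$, at most $C\nu$ variables and at most $C\nu$ clauses, and:
\begin{description}
\item[(a)] If $\psi$ is satisfiable, then $F(H)$ is SAT with probability at least $1-C/\nu$.
\item[(b)] If $\psi$ is $\gamma$-far, then $\viol(F(H))\ge\varepsilon\nu$ with probability at least $1-e^{-\varepsilon\nu}$.
\end{description}
The probabilities are taken over the coins of the algorithm and the signs, which are independent of these coins.
\end{thm}

The answers to the questions in the introduction follow from this.

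\begin{thm}\label{thm:hard}
For every $k\ge3$ there exist $d_0$ and $\eta>0$ such that the following holds, where $H$ ranges over the $k$-structures of degree at most $d_0$.
\begin{description}
\item[(a)] Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm does any of the following:
\begin{description}
\item[(i)] For every $H$, given $F(H)$, decides correctly with probability at least $2/3$ whether it is SAT.
\item[(ii)] For every $H$ with $\Pr(F(H)\text{ is SAT})\ge0.99$, given $F(H)$, finds a satisfying assignment with probability at least $1/2$.
\item[(iii)] For every $H$, given $H$, outputs with probability at least $2/3$ a number within $\eta$ of $\theta(H)$.
\end{description}
\item[(b)] Unless $\mathrm{coNP}\subseteq\mathrm{AM}$, there is no sound proof system, verifiable in polynomial time, with the following property. For every $H$ with $\Pr(F(H)\text{ is UNSAT})\ge0.99$, the instance $F(H)$ has a polynomial-size refutation with probability at least $1/2$.
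\end{description}
In (i) and (ii), the probability is over the signs as well as the coins of the algorithm.
\end{thm}

\begin{rem}
\begin{description}
\item[(a)] The condition $k\ge3$ is needed, since $2$-SAT is solvable in polynomial time.
\item[(b)] Part (a)(i) carries over to the smoothed model of \cite{Feige07}, where each sign of an arbitrary formula is flipped independently with some given probability. Indeed, uniformly random signs stay uniformly random after such flips.
\item[(c)] High modularity does not help. As in \cite{MFS}, one may replace $H$ by $B$ disjoint copies of itself, for any fixed $B$. The modularity is then at least $1-1/B$, and Theorem \ref{thm:main} holds with $BC$ instead of $C$.
\item[(d)] Theorem \ref{thm:main} also has consequences that need no complexity assumption. For a cubic graph $G$, let $\psi$ consist of the clauses $x\lor y\lor y$ and $\overline x\lor\overline y\lor\overline y$ for all ordered pairs $(x,y)$ of adjacent vertices. Our construction places the same arrangement of small communities at each vertex of $G$, and the same arrangement at each edge. The resulting instance is SAT w.h.p.\ if $G$ is bipartite. It is UNSAT w.h.p.\ if every cut of $G$ misses a fixed fraction of the edges. Thus a bipartite arrangement of the communities can change the threshold, in contrast to the case of $2$-SAT with two communities, treated in \cite{BBS}.
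\end{description}
\end{rem}

The proof of Theorem \ref{thm:main} goes through a flow problem with random supplies. In the final formula, the nodes will be communities and the commodity will be entropy.

\begin{definition}
A \emph{network} consists of:
\begin{itemize}
\item an oriented simple graph, with a real \emph{base} $b_v$ at each node $v$;
\item a finite set of \emph{switches};
\item a set of \emph{links}, each of which is a pair $(j,v)$ of a switch and a node, and has a \emph{weight} $w_{jv}>0$.
\end{itemize}
Suppose each link has a real \emph{value} $X_{jv}$. A \emph{setting} $z$ assigns $z_j\in\{-1,1\}$ to each switch $j$, and determines the \emph{supplies}
\[
s_v(z)=b_v+\sum_{j}z_jX_{jv},
\]
where the sum is over the links at $v$. A \emph{flow} $f$ assigns a non-negative number to each edge. Let $f^{\rm out}(v)$ and $f^{\rm in}(v)$ be its totals on the edges leaving and entering $v$. The \emph{deficit} at $v$ and the total deficit are
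\[
d_v=\bigl(f^{\rm out}(v)-f^{\rm in}(v)-s_v(z)\bigr)_+,\qquad \df(z,f)=\sum_vd_v .
\]
\end{definition}

The link values will be random. Fix $k\ge3$ and put $\kappa=-\frac12\log_2(1-2^{1-k})$. The network is taken \emph{at scale $U$} if the values are independent, and $X_{jv}$ is $\kappa/U$ times a sum of
\begin{equation}\label{eq:D}
D_{jv}=\bigl\lceil (w_{jv}U/\kappa)^2\bigr\rceil
\end{equation}
independent uniform $\pm1$ variables. As $U\to\infty$, the value $X_{jv}$ converges in distribution to $N(0,w_{jv}^2)$, and its second moment stays bounded.

\begin{thm}\label{thm:net}
Let $\Delta\ge1$ and $\gamma,\delta>0$, and put $\gamma_0=\gamma/(6000\Delta)$. There exist $C_0,U_0\ge1$ and a polynomial-time algorithm transforming each $\Delta$-bounded formula $\psi$ with $\nu$ variables into a network, as follows. The numbers of nodes, edges and switches are each at most $C_0\nu$. Every node and every switch meets at most $C_0$ edges and links. All bases and weights lie in a finite set independent of $\psi$.

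Moreover, for each $U\ge U_0$ there exist $\Lambda,c>0$, independent of $\psi$, such that at scale $U$ the following holds with probability at least $1-e^{-c\nu}$.
\begin{description}
\item[(a)] If $\psi$ is satisfiable, then $\df(z,f)\le\delta\nu$ for some setting $z$ and some flow $f\le\Lambda$.
\item[(b)] If $\psi$ is $\gamma$-far, then $\df(z,f)\ge\gamma_0\nu$ for every setting $z$ and every flow $f$.
\end{description}
\end{thm}

It is important that $\gamma_0$ does not depend on $\delta$, and that the network does not depend on $U$.

\section{Proofs}\label{sec:proofs}

We use the inequalities of Hoeffding, McDiarmid and Efron--Stein, for which we refer to \cite{BLM}.

We begin with Theorem \ref{thm:net}. In an ordinary flow network, a unit sent to one node may be diverted to another. The main step is to build a device that delivers the \emph{same} amount to many nodes, with no possibility of diversion. It is assembled from the following components.

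Let $n_2$ be a large integer, and put $\omega=n_2^{-2/3}$ and $\mu=n_2\omega/\sqrt\pi$. Let $P,Q,O$ be three distinct nodes. Attaching a \emph{coupler} with terminals $(P,Q,O)$ means the following.
\begin{itemize}
\item For $1\le j\le n_2$, add a new switch $j$, a new \emph{inner} node $u_j$ of base $0$, and edges $P\to u_j\to O$.
\item Link $j$ to $u_j$ with weight $2\omega$, and to $Q$ with weight $\omega$. Denote the values of these two links by $2g_j$ and $g_j'$, respectively.
\item Add $(\sqrt2-1)\mu$, $-\mu$ and $-(\sqrt2+1)\mu$ to the bases of $P$, $Q$ and $O$, respectively.
\end{itemize}
Given $z$ and $f$, the net \emph{contributions} of the coupler to its terminals are
\begin{gather*}
c_P=(\sqrt2-1)\mu-\sum_jf(Pu_j),\qquad c_Q=-\mu+\sum_jz_jg_j',\\
c_O=-(\sqrt2+1)\mu+\sum_jf(u_jO).
\end{gather*}
Let $d$ be the total deficit of the inner nodes. Put
\[
S=\sum_j|g_j|,\qquad S'=\sum_j|g_j+g_j'|,\qquad \xi=|S-\sqrt2\mu|+|S'-2\mu|.
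\]
For $t\in\{-1,1\}$, \emph{operating the coupler at level $t$} means taking, with $\phi=\pi/4-t/\mu$,
\[
z_j=\sgn(g_j\cos\phi+g_j'\sin\phi),\qquad f(Pu_j)=(2z_jg_j)_-,\qquad f(u_jO)=(2z_jg_j)_+ .
\]
In this case $d=0$. Denote the resulting contributions by $c_P^t,c_Q^t,c_O^t$, and put
\[
\xi^*=\xi+\sum_{t=\pm1}\bigl(|c_P^t-t|+|c_Q^t+t|+|c_O^t-t|\bigr).
\]
Both $\xi$ and $\xi^*$ depend only on the link values.

\begin{lem}\label{lem:coupler}
\begin{description}
\item[(a)] For every $z$ and $f$, the slack $\zeta=d+2\xi-c_P-c_Q$ satisfies $\zeta\ge0$ and $c_O\le c_P+2\zeta$.
\item[(b)] At scale $U$ we have $\lim_{U\to\infty}\E\xi^*=O(n_2^{-1/6})$.
\end{description}
\end{lem}

\begin{proof}
(a) Put $y=\sum_jz_jg_j-\mu$. By the definition of the deficit,
\[
f(u_jO)\le f(Pu_j)+d_{u_j}+2z_jg_j .
\]
As flows and deficits are non-negative, this gives
\[
f(Pu_j)+d_{u_j}\ge(2z_jg_j)_-=|g_j|-z_jg_j.
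\]
Let $\ell_j\ge0$ be the difference between the two sides, and let $\ell=\sum_j\ell_j$. Then
\[
f(Pu_j)=|g_j|-z_jg_j+\ell_j-d_{u_j},\qquad f(u_jO)\le|g_j|+z_jg_j+\ell_j .
\]
Sum over $j$, and use also $\sum_jz_j(g_j+g_j')\le S'$. We obtain
\[
c_P\le y-\ell+d+\xi,\qquad c_Q\le-y+\xi,\qquad c_O\le y+\ell+\xi .
\]
The first two inequalities give $\zeta\ge0$. All three give $c_O+c_P+2c_Q\le d+4\xi$, which is equivalent to $c_O\le c_P+2\zeta-d$.

(b) At level $t$ we have $c_P^t=y-(S-\sqrt2\mu)$ and $c_O^t=y+(S-\sqrt2\mu)$. Suppose first that all $g_j,g_j'$ are independent $N(0,\omega^2)$. Then $\E S=\sqrt2\mu$ and $\E S'=2\mu$. By rotation invariance,
\begin{align*}
\E\sum_jz_jg_j&=\sqrt2\mu\cos\phi=\mu+t+O(1/\mu),\\
\E\sum_jz_jg_j'&=\sqrt2\mu\sin\phi=\mu-t+O(1/\mu).
\end{align*}
Each of these four sums has independent terms, and variance $O(n_2\omega^2)=O(n_2^{-1/3})$. As $1/\mu=O(n_2^{-1/3})$, we get $\E\xi^*=O(n_2^{-1/6})$ in the Gaussian case.

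For fixed $n_2$, the quantity $\xi^*$ is an almost everywhere continuous function of the $2n_2$ link values, of at most linear growth. By the Central Limit Theorem and uniform integrability, its mean at scale $U$ converges to its Gaussian mean.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:net}]
\emph{The network.} Let $n_1$ be a large integer, and $w=\sqrt{2/\ln n_1}$. The bases given below are those before the couplers are attached. For each clause of $\psi$, take a node of base $1$. For each variable $x$ of $\psi$, build a \emph{gadget} as follows.

Take $n_1$ \emph{testers}. The $i$-th of them consists of two nodes $A_i,A_i'$ of base $1$, and a switch linked to both with weight $w$. Denote the two link values by $\alpha_i$ and $\alpha_i'$.

Next, form a list of pairs $(O_i,\chi_i)$, $1\le i\le n(x)$, each consisting of a node and a sign. It contains $(A_i,+1)$ and $(A_i',-1)$ for each tester. For each occurrence of $x$ in $\psi$, it contains the node of the corresponding clause, with sign $-1$ if the occurrence is negated and $+1$ otherwise. Thus $n(x)\le2n_1+\Delta$.

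Finally, take \emph{ring nodes} $R_1,\dots,R_{n(x)}$ of base $0$, with indices modulo $n(x)$. For each $i$, attach a coupler with terminals
\[
(R_i,R_{i+1},O_i)\ \text{ if }\chi_i=+1,\qquad (R_{i+1},R_i,O_i)\ \text{ if }\chi_i=-1 .
\]
For fixed $n_1,n_2$, the assertions on the size of the network are clear. Let $\xi(x)$ and $\xi^*(x)$ be the sums of $\xi$ and of $\xi^*$ over the couplers of $x$. Given $z$ and $f$, let $d(x)$ be the total deficit of the tester nodes, ring nodes and inner nodes of $x$.

\medskip
\emph{The ring delivers a common amount.} Let $o_i$ be the contribution of the $i$-th coupler to $O_i$. We claim that for every $z$ and $f$ there is a real number $t_x$ such that
\begin{equation}\label{eq:ring}
o_i\le\chi_it_x+4\bigl(d(x)+2\xi(x)\bigr),\qquad 1\le i\le n(x).
\end{equation}
Let $\lambda_i$ and $\rho_i$ be the contributions of the $i$-th coupler to $R_i$ and to $R_{i+1}$. Let $a_i$ be its value of $d+2\xi$, and let $a_i'$ be the deficit at $R_{i+1}$. By Lemma \ref{lem:coupler}(a) and the definition of the deficit,
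\[
\zeta_i=a_i-\lambda_i-\rho_i\ge0,\qquad \zeta_i'=a_i'+\rho_i+\lambda_{i+1}\ge0 .
\]
Summing around the ring, we get
\[
\sum_i(\zeta_i+\zeta_i')=\sum_i(a_i+a_i')=:\Gamma\le d(x)+2\xi(x).
\]
Put $t_x=\lambda_1$. Since $\lambda_{i+1}-\lambda_i=(\zeta_i+\zeta_i')-(a_i+a_i')$, we have $|\lambda_i-t_x|\le\Gamma$ for all $i$. Hence also $\rho_i\le a_i-\lambda_i\le-t_x+2\Gamma$. Now use Lemma \ref{lem:coupler}(a) again. If $\chi_i=+1$ then $o_i\le\lambda_i+2\zeta_i\le t_x+3\Gamma$. If $\chi_i=-1$ then $o_i\le\rho_i+2\zeta_i\le-t_x+4\Gamma$. This proves \eqref{eq:ring}.

\medskip
\emph{Choice of the constants.} Call $x$ \emph{good} if $\xi(x)\le10^{-3}$ and some tester of $x$ has $\alpha_i>1.4$ and $\alpha_i'<-1.4$. Put
\[
Y_x=\xi^*(x)+\sum_{i=1}^{n_1}\bigl((|\alpha_i|-2)_++(|\alpha_i'|-2)_+\bigr).
\]
Consider first Gaussian link values. For a standard normal $g$ and $u\ge0$ we have $\E(|g|-u)_+\le e^{-u^2/2}$. Hence the sum over the testers has mean at most $2n_1we^{-2/w^2}=2w$. Also, as $n_1\to\infty$,
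\[
\Pr(\alpha_i>1.4,\ \alpha_i'<-1.4)=\exp\bigl(-(1+o(1))\,1.4^2/w^2\bigr)=n_1^{-0.98+o(1)},
\]
so the probability that some tester has this property tends to $1$.

We may therefore choose $n_1$, then $n_2$ (by Lemma \ref{lem:coupler}(b) and Markov's inequality), and then $U_0$, so that at every scale $U\ge U_0$
\[
\E Y_x\le\delta/2,\qquad\Pr(x\text{ is not good})\le\gamma/(12\Delta).
\]
Fix such a $U$. All link values are now bounded in absolute value by some constant $\Lambda$, and distinct gadgets are independent. By Hoeffding's inequality, each of the two events
\begin{equation}\label{eq:typical}
\sum_xY_x\le\delta\nu,\qquad\#\{x:\ x\text{ is not good}\}\le\frac{\gamma\nu}{6\Delta}
\end{equation}
has probability at least $1-e^{-c\nu}$, for some $c>0$. We deduce (a) from the first and (b) from the second.

\medskip
(a) Take a satisfying assignment of $\psi$, and put $t_x=1$ if $x$ is true and $t_x=-1$ otherwise. Operate the $i$-th coupler of $x$ at level $\chi_it_x$. All flows are then at most $\Lambda$, and the inner nodes have no deficit. Up to errors whose absolute values total at most $\xi^*(x)$, we have $\lambda_i=t_x$, $\rho_i=-t_x$ and $o_i=\chi_it_x$.

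Ignore these errors for the moment. The two contributions to each ring node cancel. A clause node has $1$ plus three terms $\pm1$, at least one of which is $+1$, so it has no deficit. In each tester, apart from the links, one node has $0$ and the other has $2$. Set the switch so that it adds a non-negative amount to the former. The deficit of the latter is then at most $(|\alpha_i|-2)_++(|\alpha_i'|-2)_+$. Restoring the errors, we obtain $\df(z,f)\le\sum_xY_x\le\delta\nu$.

\medskip
(b) Fix $z$ and $f$, and let $t_x$ be as in \eqref{eq:ring}. Call $x$ \emph{reliable} if it is good and $d(x)\le10^{-3}$. For such $x$ we have $o_i\le\chi_it_x+0.012$ for all $i$. Consider a tester with $\alpha_i>1.4$ and $\alpha_i'<-1.4$. If its switch is set to $-1$, the bound on the deficit at $A_i$ gives
\[
1-1.4+t_x+0.012\ge-0.001,
\]
so that $t_x\ge0.387$. If the switch is set to $+1$, the node $A_i'$ similarly gives $t_x\le-0.387$.

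Declare each variable $x$ true if and only if $t_x>0$. Suppose that this assignment violates a clause, all of whose variables are reliable. Each of the three contributions to its node is at most $-0.387+0.012=-0.375$, so the deficit there is at least $1/8$.

The formula $\psi$ has at least $\nu/3$ clauses, and hence at least $\gamma\nu/3$ are violated. By \eqref{eq:typical}, at most $\gamma\nu/6$ of them contain a variable that is not good. At most $1000\Delta\sum_xd(x)$ of them contain a variable with $d(x)>10^{-3}$. The number of the remaining ones is at most $8$ times the total deficit of the clause nodes. Altogether, $\gamma\nu/6\le1000\Delta\df(z,f)$, as required.
\end{proof}

We turn to the construction of the structure $H$ of Theorem \ref{thm:main}. We first explain how to simulate long clauses. The use of a pure auxiliary variable to switch a clause off appears also in \cite[Appendix A]{FJ}.

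Let $J\ge2$, and let a list of $(k-2)J+2$ distinct variables be given. A \emph{chain} on this list consists of $J$ clauses and $J-1$ new variables, called \emph{connectors}. The $i$-th connector appears in clauses $i$ and $i+1$, and nowhere else. The listed variables fill the remaining positions, one position each.

Once signs are chosen, call the chain \emph{live} if every connector has opposite signs in its two clauses. This has probability $2^{1-J}$. In a live chain, the connectors can be set to satisfy any $J-1$ of the clauses, but not all $J$. If the chain is not live, some connector can satisfy both its clauses. Each other connector can then satisfy its clause on the side away from that one, so all $J$ clauses are satisfied.

We therefore say that an assignment to the listed variables \emph{violates} the chain if the chain is live and all listed literals are false. The connectors can be set so as to satisfy the chain if and only if it is not violated.

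\medskip
\noindent\textbf{The construction.} Apply Theorem \ref{thm:net} to $\psi$ with $\delta=\gamma_0/200$. Fix $U\ge\max(U_0,300C_0/\gamma_0)$, and let $\Lambda$ be the corresponding constant. Put $N=4\lfloor\gamma_0U\nu/16\rfloor$, so that
\begin{equation}\label{eq:N}
C_0\nu\le\frac{\gamma_0U\nu}{300},\qquad\frac{\gamma_0U\nu}5\le N\le\frac{\gamma_0U\nu}4 .
\end{equation}
Two further large integer constants, $h$ and then $r$, will be chosen below. We define a structure $H^\circ$. Its variables are:
\begin{itemize}
\item one variable for each switch, with TRUE identified with $z_j=1$;
\item a community $\CC_v$ of $h$ variables for each node $v$;
\item one large community $\RR$ of $N$ variables, called the \emph{reserve};
\item the connectors of the chains introduced below.
\end{itemize}

\emph{Link clauses.} For each link $(j,v)$ take $D_{jv}$ clauses, with $D_{jv}$ as in \eqref{eq:D}. Each consists of the variable $j$ and $k-1$ variables of $\CC_v$. We take $h$ large enough for all these $(k-1)$-sets, over all links, to be pairwise disjoint.

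Once signs are chosen, let $X_{jv}$ be $\kappa/U$ times the sum of the signs of the variable $j$ in these $D_{jv}$ clauses. This gives exactly the network at scale $U$. Under a setting $z$, the literal of $j$ is false in $(D_{jv}-z_jUX_{jv}/\kappa)/2$ of the clauses. Each such clause multiplies the number of admissible assignments to $\CC_v$ by $1-2^{1-k}=2^{-2\kappa}$. Thus, if $\Sigma_v(z)$ is the set of assignments to $\CC_v$ satisfying all link clauses at $v$, then
\begin{equation}\label{eq:cap}
\cp_v(z):=\log_2|\Sigma_v(z)|=h-\kappa\sum_jD_{jv}+U\bigl(s_v(z)-b_v\bigr).
\end{equation}

\emph{Demands.} A \emph{demand} is a set $T$ consisting of a single node or of the two ends of an edge. Its size $\beta_T$ is defined by
\[
\beta_{\{u,v\}}=U\Lambda,\qquad\beta_{\{v\}}=h-\kappa\sum_jD_{jv}-Ub_v-U\Lambda\deg^{\rm in}(v).
\]
We fix $h$ so large that all these numbers are positive.

A flow $f\le\Lambda$ describes a way of sharing the demands among the nodes. A node $v$ carries all of $\beta_{\{v\}}$. For an edge $u\to v$, the node $u$ carries $Uf(uv)$ and the node $v$ carries $U(\Lambda-f(uv))$. Let $\load_v(f)$ be the total carried by $v$. By \eqref{eq:cap},
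\[
\load_v(f)-\cp_v(z)=U\bigl(f^{\rm out}(v)-f^{\rm in}(v)-s_v(z)\bigr),
\]
and therefore
\begin{equation}\label{eq:load}
\sum_v\bigl(\load_v(f)-\cp_v(z)\bigr)_+=U\df(z,f).
\end{equation}

\emph{Chains.} For each demand $T$, choose $r_T\in\{r,\dots,r+k-3\}$ and $J_T$ with $h|T|+r_T=(k-2)J_T+2$. Put
\[
\pi_T=2^{1-J_T},\qquad p_T=\pi_T\,2^{-h|T|-r_T},\qquad M_T=\lceil\beta_T\ln2/p_T\rceil .
\]
Add $M_T$ chains. The list of each consists of all variables of the communities $\CC_v$, $v\in T$, together with a uniformly random set of $r_T$ reserve variables. These sets are chosen independently, and they are the only random choices of the reduction. A fixed assignment violates such a chain with probability $p_T$.

This completes the definition of $H^\circ$. The integers $D_{jv}$ and $M_T$ take finitely many values, independent of $\psi$. Hence $H^\circ$ has size $O(\nu)$ and can be constructed in polynomial time, and all variables outside $\RR$ have bounded degree.

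\begin{lem}\label{lem:sound}
If $\psi$ is $\gamma$-far, then $\Pr(F(H^\circ)\text{ is SAT})\le e^{-c\nu}+2^{-\gamma_0U\nu/2}$.
\end{lem}

\begin{proof}
Condition on signs of the link clauses for which Theorem \ref{thm:net}(b) holds. Fix a setting $z$, and let $f$ minimize $\df(z,f)$ among the flows bounded by $\Lambda$.

Let $W$ be the smallest set of nodes with the following two properties. It contains every $v$ with $\load_v(f)>\cp_v(z)$. Also, if a node of $W$ carries a positive share of the demand of an edge, then the other end of this edge is in $W$.

No $v\in W$ has $\load_v(f)<\cp_v(z)$. Otherwise we could move a little load along a path from an overloaded node to $v$, and decrease \eqref{eq:load}. Moreover, the nodes of $W$ carry exactly the demands contained in $W$. Hence
\[
\sum_{T\subseteq W}\beta_T-\sum_{v\in W}\cp_v(z)=U\df(z,f)\ge\gamma_0U\nu .
\]
A fixed assignment violates no chain of $T$ with probability $(1-p_T)^{M_T}\le2^{-\beta_T}$, independently for distinct $T$. Take a union bound over $\prod_{v\in W}\Sigma_v(z)$ and over the assignments to $\RR$. The probability that $z$ extends to a satisfying assignment is then at most $2^{N-\gamma_0U\nu}$. There are at most $2^{C_0\nu}$ settings, and the lemma follows from \eqref{eq:N}.
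\end{proof}

In the next two lemmas, $\psi$ is satisfiable. We condition on signs of the link clauses for which Theorem \ref{thm:net}(a) holds, and fix $z$ and $f\le\Lambda$ with $\df(z,f)\le\delta\nu$. Put $\Sigma=\prod_v\Sigma_v(z)$. The chains, with their signs and their reserve variables, are mutually independent and are not affected by the conditioning. We have to find a pair $(\sigma,\tau)\in\Sigma\times\{0,1\}^{\RR}$ violating no chain.

There is a constant $C_1$, \emph{independent of $r$}, such that
\[
\sum_T(\beta_T+1)\le C_1N .
\]
For a chain $a$ of the demand $T$, write $p_a,\pi_a,r_a$ for $p_T,\pi_T,r_T$. Then $\sum_ap_a\le C_1N$. All estimates below are uniform in the conditioning.

The first lemma uses the fact that the plain second moment method becomes accurate for long clauses, as in the work of Frieze and Wormald \cite{FW}.

\begin{lem}\label{lem:near}
Let $r$ be sufficiently large, and $\nu$ sufficiently large given $r$. Let $\QQ\subseteq\{0,1\}^{\RR}$ be a subcube, obtained by fixing at most $N/4$ variables. Let $Y_{\QQ}$ be the least number of chains violated by an element of $\Sigma\times\QQ$. Then $\E Y_{\QQ}\le3C_1\,0.9^{r/2}N$.
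\end{lem}

\begin{proof}
Let $Z$ be the number of elements of $\Sigma\times\QQ$ violating no chain. Draw $(\sigma,\tau)$ and $(\sigma',\tau')$ independently and uniformly from $\Sigma\times\QQ$. Let $q$ be the fraction of reserve variables on which $\tau$ and $\tau'$ agree. Let $I_v$ indicate that $\sigma$ and $\sigma'$ agree on $\CC_v$, and let $I_T=\prod_{v\in T}I_v$. The variables $q$ and $I_v$ are all independent, and $\Pr(I_v=1)=2^{-\cp_v(z)}$.

Given the two pairs, a chain of $T$ is violated by both with probability at most $p_TI_Tq^r$. We have
\[
\frac{1-2p_T+p_TI_Tq^r}{(1-p_T)^2}\le\exp\Bigl(\frac{p_TI_Tq^r}{(1-p_T)^2}\Bigr).
\]
Since $p_T\le2^{-r}$, for large $r$ we have $M_Tp_T/(1-p_T)^2\le(\beta_T+1)\ln2$. Therefore
\begin{equation}\label{eq:second}
\frac{\E Z^2}{(\E Z)^2}\le\E\,2^{\,q^r\sum_T(\beta_T+1)I_T}.
\end{equation}
The event $q\le0.9$ contributes at most $2^{0.9^rC_1N}$ to the right-hand side.

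The number of disagreements between $\tau$ and $\tau'$ is binomial, with mean at least $3N/8$. By Hoeffding's inequality, $\Pr(q>0.9)\le e^{-2(0.275)^2N}\le2^{-N/5}$. As $I_T\le I_v$ for $v\in T$, we have $\sum_T\beta_TI_T\le\sum_v\load_v(f)I_v$. There are at most $2C_0\nu$ demands and $C_0\nu$ nodes. By \eqref{eq:load} and \eqref{eq:N},
\[
\E\,2^{\sum_T(\beta_T+1)I_T}\le2^{2C_0\nu}\prod_v\bigl(1+2^{\load_v(f)-\cp_v(z)}\bigr)\le2^{3C_0\nu+U\delta\nu}\le2^{N/5}.
\]
Thus the event $q>0.9$ contributes at most $1$ to \eqref{eq:second}, and
\begin{equation}\label{eq:lower}
\Pr(Y_{\QQ}=0)\ge\frac{(\E Z)^2}{\E Z^2}\ge2^{-1-0.9^rC_1N}.
\end{equation}

We now bound the same probability from above. Let $B_a\in\{0,1\}$ be the decrease in $Y_{\QQ}$ when the chain $a$ is omitted. If $B_a=1$, then $a$ is violated by any given optimal pair for the other chains. Hence, conditionally on the other chains, $B_a=1$ has probability at most $p_a$.

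Reveal the chains one by one, and let $\mathcal F_a$ denote the information on the chains up to $a$. Since $Y_{\QQ}-B_a$ does not depend on the chain $a$, the martingale difference of $Y_{\QQ}$ at $a$ is $\E(B_a|\mathcal F_a)-\E(B_a|\mathcal F_{a-1})$. It is bounded by $1$ in absolute value, and its conditional variance is at most $p_a$. As $e^y\le1+y+y^2$ for $|y|\le1$, we obtain for $0<u\le1$
\[
\Pr(Y_{\QQ}=0)\,e^{u\E Y_{\QQ}}\le\E\,e^{-u(Y_{\QQ}-\E Y_{\QQ})}\le e^{u^2C_1N}.
\]
Together with \eqref{eq:lower}, this yields $\E Y_{\QQ}\le uC_1N+(1+0.9^rC_1N)/u$. Take $u=0.9^{r/2}$.
\end{proof}

It remains to pass from few violations to none. We measure the robustness of a set of assignments by the number of additional random clauses it survives. Estimates of this kind are at the heart of Carenini's work \cite{Carenini}. The telescoping over the number of allowed deletions, and inequality \eqref{eq:del} below, are adapted from the deletion argument of OpenAI \cite{OAI2}, as presented by Panchenko \cite[Lemma 5.3]{Panchenko}. In our setting the additional clauses may be taken much shorter than the real ones, which permits a short self-contained proof.

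\begin{lem}\label{lem:exact}
If $r$ is a sufficiently large constant, then with probability $1-O(1/\nu)$ some element of $\Sigma\times\{0,1\}^{\RR}$ violates no chain.
\end{lem}

\begin{proof}
Draw $N/4$ \emph{probes}, independently of each other and of the chains. A probe is a disjunction of two literals, chosen independently and uniformly from the $2N$ literals of $\RR$. The probes serve only the analysis, and are not part of the formula.

Let $\cS_{i,j}$ be the set of all $\tau\in\{0,1\}^{\RR}$ that satisfy the first $i$ probes, and for which there is a $\sigma\in\Sigma$ such that $(\sigma,\tau)$ violates at most $j$ chains. These sets decrease with $i$. Put
\[
L_j=\#\{0\le i<N/4:\ \cS_{i,j}\ne\emptyset\}.
\]
Define $\cS_{i,j}^a$ and $L_j^a$ in the same way, with the chain $a$ omitted. Let $G_{a,j}=L_j^a-L_j\ge0$.

\medskip
\emph{Step 1: the effect of one chain.} We claim that, for $r\ge4$,
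\begin{equation}\label{eq:one}
\E G_{a,j}^2\le32\,\pi_a2^{-r_a}.
\end{equation}
If $\cS^a_{i,j}\ne\emptyset$, let $x_i\le1/2$ be the fraction of the $2N$ literals that are false throughout $\cS^a_{i,j}$. Otherwise put $x_i=0$. The indices $i<L_j^a$ with $\cS_{i,j}=\emptyset$ are the last $G_{a,j}$ indices below $L_j^a$, so that
\[
G_{a,j}^2\le2\sum_{i<L^a_j}(L_j^a-i)\,\mathbf 1\{\cS_{i,j}=\emptyset\}.
\]
Suppose that $\cS^a_{i,j}\ne\emptyset=\cS_{i,j}$. Then $a$ is live, and each of its $r_a$ reserve literals is false throughout $\cS^a_{i,j}$. Given the probes and the other chains, this has probability at most $\pi_ax_i^{r_a}$. Hence
\[
\E G_{a,j}^2\le2\pi_a\sum_{i<N/4}\E\bigl[x_i^{r_a}(L_j^a-i)_+\bigr].
\]
Condition on the other chains and the first $i$ probes, and suppose $x_i>0$. Each later probe is false throughout $\cS^a_{i,j}$ with probability exactly $x_i^2$. The conditional mean of $L_j^a-i$ is therefore at most $x_i^{-2}$, and
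\[
\E G_{a,j}^2\le2\pi_a\sum_{i<N/4}\E x_i^{r_a-2}\le2\pi_a2^{4-r_a}\sum_{i<N/4}\E x_i^2 .
\]
Now $\E x_i^2$ is the probability that $\cS^a_{i,j}\ne\emptyset=\cS^a_{i+1,j}$. These events are disjoint, so the last sum is at most $1$. This proves \eqref{eq:one}.

Since $\pi_a2^{-r_a}\le4^hp_a$, it follows that for every $j$
\begin{equation}\label{eq:sum}
\sum_a\E G_{a,j}^2\le C_2N,\qquad\text{where }C_2=32\cdot4^hC_1 .
\end{equation}
The constant $C_2$ does not depend on $r$.

\medskip
\emph{Step 2: the effect of allowing violations.} Let $j\ge1$, and suppose $L_j>L_{j-1}$. Then some pair satisfies the first $L_j-1$ probes and violates exactly $j$ chains. For each of these chains $a$, we have $L^a_{j-1}\ge L_j$. Hence, in any case,
\begin{equation}\label{eq:del}
j\,(L_j-L_{j-1})^2\le\sum_aG_{a,j-1}^2 .
\end{equation}
By \eqref{eq:sum}, we get $\E(L_j-L_{j-1})\le\sqrt{C_2N/j}$. Summing,
\begin{equation}\label{eq:tele}
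\E L_j-\E L_0\le2\sqrt{C_2Nj}.
\end{equation}

\medskip
\emph{Step 3: the mean of $L_0$.} With probability $(1-1/N)^{N/4}\ge3/4$, no probe repeats a variable. Given this, the probes form a random $2$-SAT instance of density $1/4$, which is SAT w.h.p.\ \cite{CR,Goerdt}. So for large $\nu$ the probes are simultaneously satisfiable with probability at least $2/3$.

In that case, take an assignment satisfying them, and fix one true literal in each probe. This gives a subcube $\QQ$ with at most $N/4$ fixed variables, on which all probes hold. It is independent of the chains. Put $j_0=\lceil6C_1\,0.9^{r/2}N\rceil$. By Lemma \ref{lem:near} and Markov's inequality, $Y_{\QQ}\le j_0$ with conditional probability at least $1/2$, and then $L_{j_0}=N/4$. Thus $\E L_{j_0}\ge N/12$.

As $C_1$ and $C_2$ do not depend on $r$, we may fix $r$ so large that $2\sqrt{C_2Nj_0}\le N/24$ for all large $\nu$. By \eqref{eq:tele}, $\E L_0\ge N/24$.

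\medskip
\emph{Step 4: concentration.} Let $\Phi$ and $\Phi^a$ be the conditional means of $L_0$ and $L_0^a$ given all chains. The variable $\Phi^a$ does not depend on the chain $a$. By the Efron--Stein inequality, Jensen's inequality and \eqref{eq:sum},
\[
\operatorname{Var}\Phi\le\sum_a\E(\Phi^a-\Phi)^2\le\sum_a\E G_{a,0}^2\le C_2N .
\]
If every pair violates some chain, then $\cS_{0,0}=\emptyset$ and $\Phi=0$. By Chebyshev's inequality, this has probability at most $576\,C_2/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $r$ as in Lemma \ref{lem:exact}. Obtain $H$ from $H^\circ$ by deleting, for each reserve variable, all clauses containing it except for the first $d_0$. The constant $d_0$ is chosen below, and exceeds the degrees of all other variables.

(a) By Theorem \ref{thm:net}(a) and Lemma \ref{lem:exact}, with probability $1-O(1/\nu)$ there exist $z,\sigma,\tau$ satisfying all link clauses and violating no chain. Then $F(H^\circ)$ is SAT, and so is its sub-instance $F(H)$.

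(b) Let $m=O(\nu)$ be the number of clauses of $H^\circ$. For a fixed set of clauses, flipping the sign of the first literal in each of them preserves the distribution of $F(H^\circ)$. If this is the set of clauses violated by some assignment, the resulting instance is SAT. Hence
\[
\Pr\bigl(\viol(F(H^\circ))\le2\varepsilon\nu\bigr)\le\Pr\bigl(F(H^\circ)\text{ is SAT}\bigr)\sum_{i\le2\varepsilon\nu}\binom mi .
\]
By Lemma \ref{lem:sound}, the right-hand side is $e^{-\Omega(\nu)}$ if $\varepsilon>0$ is sufficiently small.

The number of deleted clauses is at most $K=\sum_{y\in\RR}(\deg y-d_0)_+$. Each $\deg y$ is a sum of independent indicators, and has bounded mean. Thus $\E K\le\sum_y\E(\deg y)^2/d_0\le\varepsilon\nu/2$ if $d_0$ is sufficiently large. There are $O(\nu)$ chains, and redrawing the reserve variables of one of them changes $K$ by at most $r+k$. By McDiarmid's inequality, $K\le\varepsilon\nu$ with probability $1-e^{-\Omega(\nu)}$. Since $\viol(F(H))\ge\viol(F(H^\circ))-K$, part (b) follows, after decreasing $\varepsilon$ if necessary.
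\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Take $\Delta$ and $\gamma$ from the PCP theorem, and $d_0,C,\varepsilon$ from Theorem \ref{thm:main}. Put $\eta=\varepsilon/(6C)$. Let $\psi$ be either satisfiable or $\gamma$-far, and construct $H$. By Markov's inequality, the following holds w.h.p.\ over the choice of $H$:
\begin{equation}\label{eq:cases}
\begin{aligned}
\Pr\bigl(F(H)\text{ is SAT}\mid H\bigr)&\ge0.99&&\text{if $\psi$ is satisfiable},\\
\Pr\bigl(\viol(F(H))\ge\varepsilon\nu\mid H\bigr)&\ge0.99&&\text{if $\psi$ is $\gamma$-far}.
\end{aligned}
\end{equation}

(a) It suffices to distinguish between the two cases in randomized polynomial time, with a constant gap between the acceptance probabilities.

(i) Draw the signs and run the algorithm on $F(H)$. By Theorem \ref{thm:main}, its answer is the correct answer for $\psi$ with probability at least $2/3-o(1)$.

(ii) Run the algorithm on $F(H)$ and check its output. By \eqref{eq:cases}, we obtain a satisfying assignment with probability at least $1/2-o(1)$ in the first case. In the second case, one exists with probability $o(1)$.

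(iii) Suppose \eqref{eq:cases} holds. In the first case $\theta(H)=1$. In the second, let $p=1-3\eta$. The number of clauses of $H$ missing from $H_p$ is binomial with mean at most $\varepsilon\nu/2$, and so is less than $\varepsilon\nu$ w.h.p. Hence $F(H_p)$ is SAT with probability at most $0.01+o(1)$, and $\theta(H)\le1-3\eta$. An estimate within $\eta$ separates the two cases.

(b) Arthur draws $H$ and the signs, and Merlin is asked for a polynomial-size refutation of $F(H)$. If $\psi$ is $\gamma$-far, then by \eqref{eq:cases} Merlin succeeds with probability at least $1/2-o(1)$. If $\psi$ is satisfiable, then by soundness he succeeds with probability $o(1)$. After the usual amplification, this gives $\mathrm{coNP}\subseteq\mathrm{AM}$.
\end{proof}

\section{Conclusions}\label{sec:conc}

For $k\ge3$, the structure of a formula can encode an NP-hard problem with no help from the signs. Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficiently computable description, be it in terms of community sizes, degrees or spectra, gives the threshold of all structures. Results on thresholds, such as those of \cite{BBS}, have to rely on special features of the model.

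Our structures are designed for the purpose, and the constants $d_0$, $1/\varepsilon$ and $1/\eta$ are very large. The results say nothing about the hardness of uniformly random $k$-SAT, or of the symmetric models of \cite{GL,BBS}. What is the least degree at which hardness appears for $k=3$?

Another question concerns independently drawn clauses. In our construction the number of clauses in each link is prescribed exactly. Hence, whatever entropy a community gains under one value of a switch, it loses under the other. Both the couplers and the testers rely on this, and it fails if the number of clauses is Poisson distributed. Is the threshold still hard to approximate when the clauses are drawn independently from a given distribution on $k$-sets?

\end{document}
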